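\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{propo}{Proposition}
\newtheorem{thm}[propo]{Theorem}
\newtheorem{coro}[propo]{Corollary}
\newtheorem{lemma}{Lemma}

\def\eps{\varepsilon}
\def\E{\mathbb E}
\def\prob{\mathbb P}
\def\Poi{{\rm Poi}}
\def\TV{{\rm TV}}
\def\cR{{\cal R}}
\def\hP{\widehat P}
\def\tP{\widetilde P}
\def\tc{\tilde c}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}

\begin{document}
\title{Nearly Minimax Rates of Enforcing\\ Approximate Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Black-box samples can tell how private a mechanism is on one pair of databases. A privacy guarantee concerns all pairs, and no test can check them all. We show that the guarantee can nevertheless be \emph{enforced}, at about the cost of examining a single pair. We give a wrapper that runs an untrusted mechanism with $S$ possible outputs on random subsamples of the actual database. If the mechanism claims $(\eps_0,\delta_0)$-differential privacy and the sampling rate is $\gamma\le1/2$, the wrapper is $(O(\gamma e^{\eps_0}),O(\gamma\delta_0))$-differentially private on all databases, whether or not the claim is true. If the claim is true, then with $n$ runs on $N$ records the wrapper reproduces the output distribution of the subsampled mechanism within total variation $O(S\ln(Nn)/n)$, for every $\delta_0\ge0$. Thus privacy amplification by subsampling does not require trust in the mechanism. We prove that the number of runs is optimal in $S$ up to logarithmic factors, that the error rate is optimal up to one logarithm when $\delta_0$ is small, and that subsampling is necessary. For small $\delta_0$ we also give a polynomial-time wrapper that uses any fixed fraction of the data, say $99\%$, and is $(O(\eps_0),0)$-differentially private.
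\end{abstract}

\section{Introduction}
\label{sec:intro}

A curator of sensitive records is often asked to run a mechanism written by somebody else, and to publish its output on the strength of a privacy claim. Such claims have been wrong, both in proofs and in code \cite{DWW18,CED26}. This has motivated checks that treat the mechanism as a black box. Liu and Oh \cite{LO19} determined what such a check costs on one pair of neighboring databases. For a mechanism with a large number $S$ of outputs, the parameter $\delta$ can be estimated from $n$ runs with mean squared error of order $e^\eps S/(n\ln n)$, and no better.

Three obstacles separate such an estimate from a guarantee. First, a mechanism may fail only on databases that the tester never tries. Second, useful values of $\delta$ are far below any affordable sampling error, and a claim with $\delta=0$ cannot be verified at all \cite{GM18}. Third, the database that matters is the real one, and a decision to publish that is based on the real database is itself a leak. Liu and Oh point out the first obstacle, and end their paper with the third as an open question.

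We show that all three can be overcome if the goal is to certify what is published, and not the mechanism. The curator runs a privacy test on random subsamples of the real database and releases an answer only after a test succeeds. The test is built so that the whole procedure is differentially private for every mechanism.

\bigskip\noindent{\bf Problem formulation.}
A database is a finite set of records from an arbitrary universe. For $z\notin D$, the databases $D$ and $D+z\triangleq D\cup\{z\}$ are \emph{neighbors}. A mechanism $M$ assigns to each database $D$ a distribution $P_D$ on $[S]$, where $S\ge2$. Following \cite{LO19}, we write
\[
 d_\eps(P\|Q)\;\triangleq\;\sum_y\,[P(y)-e^\eps Q(y)]^+\;=\;\max_E\,\{P(E)-e^\eps Q(E)\}\;.
\]
The mechanism is $(\eps,\delta)$-differentially private (DP) if $d_\eps(P_D\|P_{D'})\le\delta$ for all ordered pairs of neighbors. It comes with a \emph{claim} $(\eps_0,\delta_0)$, where $\delta_0\in[0,1]$. We call $M$ \emph{honest below $D$} if $d_{\eps_0}(P_T\|P_{T'})\le\delta_0$ for all neighbors $T,T'\subseteq D$.

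Let $D_\gamma$ be the random subset that keeps each record of $D$ independently with probability $\gamma$, and let $P^\gamma_D\triangleq\E\,P_{D_\gamma}$. If the claim is true, then the subsampled mechanism $D\mapsto P^\gamma_D$ is $(\eps,\delta)$-DP with
\begin{equation}
 e^\eps\;=\;1+\gamma(e^{\eps_0}-1)\;,\qquad \delta\;=\;\gamma\delta_0\;;
 \label{eq:trusted}
\end{equation}
see \cite{BBG18}. A subsample of i.i.d.\ records is again i.i.d., so statistical guarantees for $M$ carry over with $1/\gamma$ times as much data.

A \emph{run} of $M$ on $T$ returns an independent sample from $P_T$. In particular, $M$ keeps no state between runs. A \emph{wrapper} $W$ receives $D$, runs $M$ on adaptively chosen subsets of $D$, and returns $W^M(D)\in[S]\cup\{\bot\}$. Only this value is published. The samples and the running time are not. We call the wrapper \emph{$(\eps,\delta)$-private} if $D\mapsto W^M(D)$ is $(\eps,\delta)$-DP for \emph{every} mechanism $M$. Let $W_n^M(D)$ be the output, replaced by $\bot$ if more than $n$ runs were made. The \emph{error with $n$ runs} is
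\begin{equation}
 \sup_{|D|\le N}\;\;\sup_{M\text{ honest below }D}\;\TV\big(W_n^M(D),\,P^\gamma_D\big)\;,
 \label{eq:error}
\end{equation}
where $N\ge1$. We study the minimax error $\cR_n$, the infimum of \eqref{eq:error} over all $(\eps,\delta)$-private wrappers.

\bigskip\noindent{\bf Contributions.}
Our main result, Theorem~\ref{thm:main}, is a wrapper with error $O(S\ln(Nn)/n)$. For $\gamma\le1/2$ it is private with $e^\eps=1+O(\gamma e^{\eps_0})$ and $\delta=O(\gamma\delta_0)$. When $\eps_0\ge1$, this is the guarantee \eqref{eq:trusted} of a trusted mechanism, up to constants. The number of runs does not depend on $\delta_0$ or on the universe of records.

We then prove lower bounds. When $\delta$ is too small to be observed in $n$ runs, the error is at least of order $S/n$. So the logarithmic gain that \cite{LO19} found for estimation is absent for enforcement. Even when $\delta$ is a small constant, order $S/\ln S$ runs are needed (Theorem~\ref{thm:lb}). A nearly linear number of runs forces $\gamma\lesssim\eps$, and without subsampling the number of runs is superpolynomial (Theorem~\ref{thm:sub}).

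The main wrapper makes few runs, but it processes them in quasi-polynomial time. We give two faster ones. The first takes linear time and loses a factor $\ln n$ in $\eps$ (Theorem~\ref{thm:linear}). The second applies when $\delta_0$ is small. It takes polynomial time, allows any fixed $\gamma<1$, and is $(O(\eps_0),0)$-private (Theorem~\ref{thm:hash}). All of our results are theoretical, and the constants are not optimized.

\bigskip\noindent{\bf Related work.}
Black-box tests and estimators of privacy \cite{DWW18,GM18,LO19,SWM26} examine a chosen pair of databases. Choosing the pair at random certifies a weaker, distributional form of privacy \cite{DJR13,GM18}. None of these methods gives a worst-case guarantee.

Privacy for untrusted \emph{deterministic functions} goes back to sample-and-aggregate \cite{NRS07} and to Jha and Raskhodnikova \cite{JR13}. The term wrapper, and the restriction to subsets of the input, come from Kohli and Laskowski \cite{KL23}. Linder et al.\ \cite{LRSS25} obtain optimal noise for real-valued functions with $N^{O(\ln(1/\delta)/\eps)}$ evaluations, and prove corresponding lower bounds. Steinke and Steinke \cite{SS25} trade data for evaluations using covering designs, for a statistic that takes nearly the same value on all the subsamples examined. An honest mechanism need not behave in this way. A noisy count, for example, typically has almost disjoint output distributions on two large random subsamples. Theorem~\ref{thm:sub} adapts the lower bounds of \cite{LRSS25,SS25}. Theorem~\ref{thm:hash} uses their form of the shifted inverse mechanism \cite{FDY22}, and the unions of blocks considered in \cite{SS25}.

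Two earlier reductions apply to randomized algorithms. Ghazi et al.\ \cite{GKK23} test whether an algorithm is private near the input under deletions, which requires its output distributions on all those subsets. Bun et al.\ \cite{BGH23} convert a private algorithm into a replicable one and back. The last step is private regardless of the original algorithm, but the round trip costs a quadratic increase in data, and it preserves correctness on a statistical task instead of the output distribution. To our knowledge, no earlier method enforces a privacy claim from samples with a constant-factor increase in data and polynomially many runs.

Our privacy argument uses a test that is inherited by subsets, as in \cite{KL23}, and random stopping, as in \cite{LT19}. Lemma~\ref{lem:cond} is an approximate-DP version of an averaging argument that appears, for pure DP and for private learning, in \cite[Lemma~7]{PAC27}. The new step is to make a \emph{sample-based} privacy test exactly hereditary. Theorem~\ref{thm:lb}(b) uses the moment-matching priors of Wu and Yang \cite{WY16,WY19}.

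\bigskip\noindent{\bf Notations.}
We write $U$ for the uniform distribution on $[S]$, $|\nu|$ for the total mass of a measure $\nu$, and $\eta\triangleq\ln(1/(1-\gamma))$. The letters $c,C$ and the relations $\lesssim,\gtrsim$ involve universal positive constants, unless we say otherwise.

\section{Enforcing differential privacy guarantees from samples}
\label{sec:results}

We begin with the case in which the output distributions are known, because it isolates the reason for privacy. Section~\ref{sec:samples} treats sample access, and Section~\ref{sec:time} treats running time. Proofs are in Section~\ref{sec:proof}. We assume $0<\gamma<1$, except in Theorem~\ref{thm:sub}.

\subsection{Enforcing a claim with known output distributions}
\label{sec:known}

Suppose that we can read $P_T$ for every $T\subseteq D$. Checking honesty below $D$ and refusing on failure is not private, since one record can decide the outcome. Instead, draw subsamples $B\sim D_\gamma$ until $M$ is honest below $B$, and then release a sample from $P_B$.

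\begin{propo}
\label{prop:known}
For every $M$, this procedure is $(\eps,\delta)$-DP with $e^\eps=1+\gamma e^{\eps_0}/(1-\gamma)$ and $\delta=\gamma\delta_0/(1-\gamma)$. If $M$ is honest below $D$, then the output has distribution $P_D^\gamma$.
\end{propo}

The reason is heredity. A new record $z$ leaves the subsamples that omit it unchanged. If a subsample $B+z$ is accepted, then so is $B$, and the test has verified that $P_{B+z}$ is close to $P_B$.

\subsection{Enforcing a claim from samples}
\label{sec:samples}

\subsubsection{A hereditary plug-in test}

The procedure above examines exponentially many pairs. Estimating each of them separately would be too expensive, and the estimation errors would break heredity. We therefore draw a single pool of runs on random subsets of $B$. For $A\subseteq B$, the runs that avoid $A$ form a smaller pool for $B\setminus A$. One pool thus gives plug-in estimates for all the pairs at once, and the test for $B+z$ contains a test for $B$ as a part. We randomize the size of the pool so that this smaller test is also a likely one.

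For $n\ge S$, set $J=\lceil\log_2n\rceil$ and
\begin{equation}
 \sigma=\frac{1+\gamma}2,\quad \rho=\frac\gamma\sigma,\quad K=\frac2{1-\sigma},\quad e^\kappa=2Ke^{\eps_0},\quad
 m_j=\frac n2(1-\sigma)^j,\quad \tau_j=108(j+1)\ln(4Nn)\;.
 \label{eq:param}
\end{equation}
Given a level $\ell\ge0$ and a pool of runs $(T_i,Y_i)$, let $c_y(A)=|\{i:Y_i=y,\ T_i\cap A=\emptyset\}|$. With $j=\ell+|A|$, define the smoothed empirical distribution
\begin{equation}
 \hP_A(y)\;=\;\frac{c_y(A)+\tau_j}{\sum_{y'}c_{y'}(A)+S\tau_j}\quad\text{if }j<J\;,\qquad\qquad \hP_A\;=\;U\quad\text{if }j\ge J\;.
 \label{eq:hatP}
\end{equation}

\begin{algorithm}[h]
\caption{Privacy wrapper with a hereditary plug-in test}
\label{algo:main}
\begin{algorithmic}
\REQUIRE database $D$, mechanism $M$, claim $(\eps_0,\delta_0)$, parameters \eqref{eq:param}
\LOOP
\STATE With probability $S/n$, stop and return $\bot$
\STATE Draw $B\sim D_\rho$, and a level $\ell\ge0$ with probability $\pi_\ell=(1-1/K)K^{-\ell}$
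\STATE Draw $\Poi(m_\ell)$ independent sets $T_i\sim B_\sigma$, and run $M$ on each to get $Y_i\sim P_{T_i}$
\IF{$d_\kappa(\hP_A\|\hP_{A+z})\le2\delta_0$ for all $A\subseteq B$ and $z\in B\setminus A$}
\STATE Stop and return a sample from $\hP_\emptyset$
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsubsection{Upper bound}

\begin{thm}
\label{thm:main}
For every claim $(\eps_0,\delta_0)$ and every $n\ge S$, Algorithm~\ref{algo:main} is $(\eps,\delta)$-private with
\begin{equation}
 e^\eps\;=\;1+\frac{64\,\gamma\,e^{\eps_0}}{(1-\gamma)^3}\;,\qquad \delta\;=\;\frac{16\,\gamma\,\delta_0}{(1-\gamma)^2}\;,
 \label{eq:main}
\end{equation}
and its error with $n$ runs is at most $870\,S\ln(4Nn)/n$.
\end{thm}

Privacy holds for databases of every size, and it does not rely on the estimates being accurate. This is why no term in $1/\delta$ appears, and why a pure claim gives a pure guarantee. On a dishonest mechanism the expected number of rounds is at most $n/S$. Only sets with $|A|<J$ need to be checked, so a round examines at most $(|D|+1)^{J}$ pairs.

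\subsubsection{Minimax lower bounds}

\begin{thm}
\label{thm:lb}
Let $\eps_0>0$, and let $\delta_0$ be arbitrary.
\begin{enumerate}
\item[(a)] If $S\ge3$, $\delta\le\gamma/(256n)$ and $\gamma N\ge256+4\eps_0^{-1}\ln(16n)$, then
\[
 \cR_n\;\ge\;\min\Big\{\frac1{36}\,,\;\frac{\gamma\,S}{6000\,e^\eps\,n}\Big\}\;.
\]
\item[(b)] There is a universal $c>0$ such that, if $n\le cS/\ln S$, then for every $N\ge1$ and every $\delta$,
\[
 2e^\eps\,\cR_n+\delta\;\ge\;\frac{\gamma\min\{\eps_0,1\}}{108}-o(1)\;,
\]
where $o(1)$ depends only on $S$ and vanishes as $S\to\infty$.
\end{enumerate}
\end{thm}

Theorem~\ref{thm:main} and part (a) together determine the rate up to one logarithm.

\begin{coro}
\label{coro:rate}
Fix $\gamma$ and $\eps_0>0$, and let $(\eps,\delta)$ be as in \eqref{eq:main}. If $n\ge S\ge3$, $\delta_0\le c/n$ and $N\ge C\ln n$, then
\[
 \frac Sn\;\lesssim\;\cR_n\;\lesssim\;\frac{S\ln(Nn)}n\;,
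\]
where all constants depend only on $\gamma$ and $\eps_0$.
\end{coro}

The next bound explains why the target distribution is that of the subsampled mechanism.

\begin{thm}
\label{thm:sub}
Let $0<\gamma\le1$ and $\eps_0,\eps>0$. Suppose that an $(\eps,\delta)$-private wrapper has error at most $\alpha\le1/4$ with $n\geq 1$ runs. For every integer $a\ge1$ with $e^{a\eps}\big(\frac\alpha{S-1}+\frac\delta\eps\big)\le\frac14$,
\[
 n\;\ge\;\frac14\,(1-\gamma+\zeta)^{-a}\;,\qquad\text{where}\quad \zeta=3\sqrt{\frac{1-\gamma}N}+\frac{2\ln(8n)}{\eps_0N}\;.
\]
\end{thm}

When $\delta\le\eps\alpha/S$, we may take $a=\lfloor\eps^{-1}\ln(S/(12\alpha))\rfloor$. For $\gamma=1$ the bound reads $n\ge\frac14(\eps_0N/(2\ln 8n))^a$. For $\gamma<1$ and large $N$ it reads $n\gtrsim(1-\gamma)(S/(12\alpha))^{\eta/\eps}$.

It follows that the term $\gamma e^{\eps_0}$ in \eqref{eq:main} is needed. Take $\delta=\delta_0=0$ and suppose that $e^\eps-1<\gamma e^{\eps_0}/2$. Then either $e^\eps-1<\gamma$ or $e^\eps-1<\gamma(e^{\eps_0}-1)$. In the first case $\eta/\eps>1$, so the rate is polynomially slower than in Theorem~\ref{thm:main}. In the second case the error does not tend to zero, because subsampled randomized response on a single record attains \eqref{eq:trusted}.

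\subsection{Achieving polynomial running time}
\label{sec:time}

\subsubsection{A linear-time test}

If each record appears in only a $1/\ln n$ fraction of the pool, then it is enough to test one record at a time, with slack. The slack degrades slowly under deletions, and this restores heredity.

\begin{thm}
\label{thm:linear}
Let $n\ge S$ and $\gamma e^{\eps_0}\ln n\le c$. There is a $(C\gamma e^{\eps_0}\ln n,\,C\gamma\delta_0)$-private wrapper whose error with $n$ runs is at most $CS\ln(n)\ln(Nn)/n$. It works in rounds of expected time $O(n(|D|+1))$. The expected number of rounds is at most $n/S$. If $|D|\le N$ and $M$ is honest below $D$, then the first round is the last with probability at least $1-S/n$.
\end{thm}

\subsubsection{Using almost all of the data}

To allow a constant sampling rate in polynomial time, we search over buckets of records instead of records. A bucket is large, so group privacy says nothing about deleting it. However, Lemma~\ref{lem:delete} shows that deleting a \emph{random} set barely changes an honest mechanism, if the sampling rate is raised to compensate. We use many small buckets to withstand a few deletions at high accuracy, and fewer large buckets to withstand many deletions at low accuracy. Algorithm~\ref{algo:hash} combines these scales. Its parameters are given in \eqref{eq:hashparam}, the set $A$ ranges over sets of buckets of scale $r$, and a maximum over an empty family is $-\infty$.

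\begin{algorithm}[h]
\caption{Multiscale privacy wrapper}
\label{algo:hash}
\begin{algorithmic}
\REQUIRE database $D$, mechanism $M$, parameters $w,f,L,m,(b_r)$
\FOR{each scale $r\in\{1,2,4,\ldots\}$ with $r\le L/w$}
\STATE Put each record into one of $rb_r$ buckets, independently and uniformly
\FOR{each set $I$ of $r$ buckets}
\STATE Run $M$ on $m$ independent subsamples, at rate $\gamma/(1-1/b_r)$, of the records outside $I$
\STATE $g_{r,I}(y)\gets\ln(f+\text{relative frequency of }y)$, for all $y\in[S]$
\ENDFOR
\ENDFOR
\STATE Run $M$ on $m$ independent copies of $D_\gamma$, and set $g(y)\gets\ln(f+\text{relative frequency of }y)$
\FOR{$y\in[S]$}
\STATE $V_y(a)\gets\max\big\{\ln f,\ \max_r\min_{|A|\le a}\max_{I\supseteq A}\,(g_{r,I}(y)-2wr)\big\}$, for integers $a\ge0$
\STATE $F_y\gets\min_{a\ge0}\{V_y(a)+8wa\}$
\STATE $H_y\gets$ the point of $[F_y-w,F_y+5w]$ nearest to $g(y)$
\ENDFOR
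\STATE Return $y$ with probability proportional to $e^{H_y}$
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{thm:hash}
Let $0<\alpha<1$, $\eps\ge112\,\eps_0>0$ and $\delta_0\le\eps_0\alpha/(4S)$. Put
\[
 n\;=\;C\Big(\frac{8S}\alpha\Big)^{1+\vartheta}\ln\frac{8S}\alpha\;,\qquad
 \vartheta\;=\;\frac C\eps\Big(\eps_0+\ln\frac{2+1/\eps}{1-\gamma}\Big)\;.
\]
Algorithm~\ref{algo:hash} is $(\eps,0)$-private. It always makes at most $n$ runs and $O(n(|D|+1))$ arithmetic operations, and its error is at most $\alpha$ for every $N$.
\end{thm}

We note two consequences. First, let $\delta=\delta_0=0$, $\eps\ge112\eps_0>0$ and $1-\gamma\le\min\{\eps,1/2\}$. By Theorems~\ref{thm:lb}(a), \ref{thm:sub} and \ref{thm:hash}, the number of runs needed for a fixed small error on databases of unbounded size is $S^{\Theta(1+\eta/\eps)}$ as $S\to\infty$.

Second, fix $\eps_0>0$ and $\theta>0$, and let $\gamma\le1/2$ and $\delta_0\le\eps_0\alpha/(4S)$. Run Algorithm~\ref{algo:hash} on $D_{2\gamma}$, with rate $1/2$ and a large constant privacy parameter. Since the algorithm is private for every $M$, \eqref{eq:trusted} applies to it. This gives an $(O(\gamma),0)$-private wrapper with $O((S/\alpha)^{1+\theta})$ runs and polynomial time, where the constants depend only on $\eps_0$ and $\theta$.

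\section{Proof}
\label{sec:proof}

\subsection{Auxiliary lemmas}

\subsubsection{Lemmas on Poisson and binomial distributions}

\begin{lemma}
\label{lem:tail}
Let $X$ be Poisson or binomial with mean $\mu$. For $\tau>0$ and $0<\xi\le1$,
\[
 \prob\big(|X-\mu|>\xi(\mu+\tau)\big)\;\le\;2e^{-\xi^2\tau/3}\;.
\]
\end{lemma}
\begin{proof}
Bernstein's inequality gives the bound $2\exp(-t^2/(2\mu+2t/3))$ with $t=\xi(\mu+\tau)$. The denominator is at most $3(\mu+\tau)$.
\end{proof}

\begin{lemma}[{see \cite{WY16}}]
\label{lem:moment}
(i) Let $\varphi$ be continuous on a compact interval, and let $\Delta$ be its uniform distance from the polynomials of degree at most $k$. There are random variables $X,X'$ on that interval with equal first $k$ moments and $\E\varphi(X)-\E\varphi(X')=2\Delta$.

(ii) Let $Z,Z'\in[0,b]$ have equal first $k$ moments, where $k>2eb$. The mixtures $\E\,\Poi(Z)$ and $\E\,\Poi(Z')$ are within total variation $(2eb/k)^k$.
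\end{lemma}

\subsubsection{Lemmas on subsampling}

\begin{lemma}
\label{lem:cond}
For each database $B$, let $\nu_B$ be a finite measure on the output set, with $|\nu_\emptyset|>0$. Suppose that $\kappa\ge0$ and that, for all $B$, $z\notin B$ and $E$,
\begin{equation}
 |\nu_{B+z}|\;\le\;K|\nu_B|\;,\qquad \nu_{B+z}(E)\;\le\;K\big(e^\kappa\nu_B(E)+\delta'|\nu_B|\big)\;.
 \label{eq:hered}
\end{equation}
Let $0<\rho<1$ and $\lambda=\rho/(1-\rho)$. Then $D\mapsto W_D\triangleq\E\,\nu_{D_\rho}/\E|\nu_{D_\rho}|$ is $(\ln(1+\lambda Ke^\kappa),\,\lambda K\delta')$-DP.
\end{lemma}
\begin{proof}
Fix $z\notin D$, and let $\mu=\E\,\nu_{D_\rho}$ and $\mu'=\E\,\nu_{D_\rho+z}$. We have $|\mu|>0$, since $D_\rho$ is empty with positive probability. Conditioning on whether $z$ is sampled gives
\[
 W_D(E)=\frac{\mu(E)}{|\mu|}\;,\qquad W_{D+z}(E)=\frac{\mu(E)+\lambda\mu'(E)}{|\mu|+\lambda|\mu'|}\;.
\]
Drop $\mu'$ from the denominator and use the second inequality in \eqref{eq:hered}. This gives $W_{D+z}(E)\le(1+\lambda Ke^\kappa)W_D(E)+\lambda K\delta'$. Drop $\mu'$ from the numerator and use the first inequality. This gives $W_D(E)\le(1+\lambda K)W_{D+z}(E)$.
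\end{proof}

In our applications, $\nu_B(E)$ is the probability that a round with subsample $B$ stops with an output in $E$. Rounds are i.i.d., so $W_D$ is the distribution of the final output. For Proposition~\ref{prop:known}, take $\nu_B=P_B$ if $M$ is honest below $B$, and $\nu_B=0$ otherwise. Then \eqref{eq:hered} holds with $K=1$, $\kappa=\eps_0$ and $\delta'=\delta_0$. If $M$ is honest below $D$, the first subsample is accepted. This proves the proposition.

The next lemma combines the entropy proof of Chang's inequality \cite{IMR14} with a moment bound in the spirit of Poisson concentration \cite{BL98}. It does not depend on $|D|$.

\begin{lemma}
\label{lem:delete}
Let $\phi$ be a positive function on the subsets of $D$ with $\max\phi\le e^L\min\phi$, such that $\ln\phi$ changes by at most $\eps_0$ between neighbors. Let $q>0$, and let $\beta>0$ satisfy
\begin{equation}
 \frac1\beta\;\ge\;\frac{2(q+1)^2e^{(q+2)\eps_0}}{(1-\gamma)^2}\;.
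 \label{eq:beta}
\end{equation}
For $R\subseteq D$, let $G(R)=\E\,\phi\big((D\setminus R)_{\gamma/(1-\beta)}\big)$. If $R\sim D_\beta$, then for all $t>0$,
\[
 \prob\big(\,|\ln G(R)-\ln\E\,\phi(D_\gamma)|>t\,\big)\;\le\;2e^{L-qt}\;.
\]
\end{lemma}
\begin{proof}
For $0\le s\le\beta$, let $\gamma_s=\gamma/(1-s)$ and $G_s(R)=\E\,\phi((D\setminus R)_{\gamma_s})$. Since $\beta\le(1-\gamma)/2$, we have $1-\gamma_s\ge(1-\gamma)/2$. Fix $s$ and $R$. For $z\in D\setminus R$, let $u_z=G_s(R+z)/G_s(R)$. The assumption on neighbors gives $e^{-\eps_0}\le u_z\le e^{\eps_0}$.

Tilt the distribution of $T\sim(D\setminus R)_{\gamma_s}$ by the density $\phi(T)/G_s(R)$. Under the tilted distribution, $z\notin T$ has probability $(1-\gamma_s)u_z$. The relative entropy of the tilted distribution from the original one is at most $L$. The original one is a product, so this relative entropy is at least the sum of the relative entropies of the marginals. Pinsker's inequality then gives
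\begin{equation}
 \sum_{z\in D\setminus R}(u_z-1)^2\;\le\;\frac L{2(1-\gamma_s)^2}\;\le\;\frac{2L}{(1-\gamma)^2}\;.
 \label{eq:chang}
\end{equation}

Differentiating a product measure in its parameter gives, for any fixed set function $H$,
\[
 \frac d{ds}\E\,H(D_s)=\frac1{1-s}\,\E\sum_{z\in D\setminus D_s}\big(H(D_s+z)-H(D_s)\big)\;.
\]
The same differentiation applies to $G_s(R)$. Here $d\gamma_s/ds=\gamma_s/(1-s)$, and $G_s(R)-G_s(R+z)$ equals $\gamma_s(\E[\phi(T)\mid z\in T]-\E[\phi(T)\mid z\notin T])$. Hence
\[
 \frac\partial{\partial s}G_s(R)=-\frac{G_s(R)}{1-s}\sum_{z\in D\setminus R}(u_z-1)\;.
\]
Let $p\in\{q,-q\}$ and $\Phi(s)=\E\,G_s(D_s)^p$. The last two displays give, with $R=D_s$,
\[
 \Phi'(s)\;=\;\frac1{1-s}\,\E\Big[G_s(R)^p\sum_{z\in D\setminus R}\big(u_z^p-1-p(u_z-1)\big)\Big]\;.
\]
By Taylor's theorem, each summand is at most $\frac12(q+1)^2e^{(q+2)\eps_0}(u_z-1)^2$. By \eqref{eq:beta}, \eqref{eq:chang} and $s\le1/2$, we get $\Phi'\le(L/\beta)\Phi$. Thus $\Phi(\beta)\le e^L\Phi(0)=e^L(\E\,\phi(D_\gamma))^p$. Markov's inequality for the two signs of $p$ finishes the proof.
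\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof_main}

\noindent{\bf Privacy.}
Let $M$ be arbitrary. For a pool drawn with subsample $B$ and level $\ell$, let $\nu_{B,\ell}(E)=\E[\mathbf 1\{\text{the test passes}\}\,\hP_\emptyset(E)]$. The measure $\nu_B$ that describes a round puts mass $S/n$ on $\bot$, and equals $(1-S/n)\sum_\ell\pi_\ell\,\nu_{B,\ell}$ on $[S]$.

Fix $z\notin B$. Draw a pool for $(B+z,\ell)$ and discard the runs with $z\in T_i$. By Poisson thinning, the number of runs that remain is $\Poi((1-\sigma)m_\ell)=\Poi(m_{\ell+1})$, and they are independent with $T_i\sim B_\sigma$ and $Y_i\sim P_{T_i}$. So they form a pool for $(B,\ell+1)$. Denote its smoothed distributions by $\hP'_A$. By \eqref{eq:hatP},
\[
 \hP'_A\;=\;\hP_{A+z}\qquad\text{for all }A\subseteq B\;.
\]
Therefore, if the larger pool passes, then the smaller pool passes too. In that case we also have $\hP_\emptyset(E)\le e^\kappa\hP'_\emptyset(E)+2\delta_0$, because this is one of the tested conditions. Taking expectations gives
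\[
 |\nu_{B+z,\ell}|\le|\nu_{B,\ell+1}|\;,\qquad \nu_{B+z,\ell}(E)\le e^\kappa\nu_{B,\ell+1}(E)+2\delta_0|\nu_{B,\ell+1}|\;.
\]
Since $\pi_\ell=K\pi_{\ell+1}$, summing over $\ell$ proves \eqref{eq:hered} with $\delta'=2\delta_0$. Here $\lambda=2\gamma/(1-\gamma)$ and $K=4/(1-\gamma)$, so Lemma~\ref{lem:cond} gives \eqref{eq:main}.

\bigskip\noindent{\bf An honest mechanism passes.}
Let $|D|\le N$ and let $M$ be honest below $D$. Fix $B\subseteq D$ and $\ell$, and write $j=\ell+|A|$. The count $c_y(A)$ is Poisson with mean $m_jP^\sigma_{B\setminus A}(y)$. By Lemma~\ref{lem:tail} with $\xi=1/6$,
\begin{equation}
 \frac56\;\le\;\frac{c_y(A)+\tau_j}{m_jP^\sigma_{B\setminus A}(y)+\tau_j}\;\le\;\frac76\qquad\text{for all }A\subseteq B\text{ and }y\in[S]\;,
 \label{eq:good}
\end{equation}
except with probability at most $2S\sum_{a\ge0}N^a(4Nn)^{-a-1}\le S/n$. Assume \eqref{eq:good}. For $j<J$ we then have $\frac57\tP_A\le\hP_A\le\frac75\tP_A$, where
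\[
 \tP_A=(1-\omega_j)P^\sigma_{B\setminus A}+\omega_jU\;,\qquad \omega_j=\frac{S\tau_j}{m_j+S\tau_j}\;.
\]
The weights satisfy
\[
 \omega_j\le\omega_{j+1}\;,\qquad \frac{1-\omega_j}{1-\omega_{j+1}}\le\frac{\tau_{j+1}m_j}{\tau_jm_{j+1}}\le K\;.
\]
Averaging the honesty condition over subsamples gives $P^\sigma_{B\setminus A}(E)\le e^{\eps_0}P^\sigma_{B\setminus(A+z)}(E)+\delta_0$. Hence $\tP_A(E)\le Ke^{\eps_0}\tP_{A+z}(E)+\delta_0$, and for $j+1<J$,
\[
 \hP_A(E)\;\le\;\tfrac{49}{25}Ke^{\eps_0}\hP_{A+z}(E)+\tfrac75\delta_0\;\le\;e^\kappa\hP_{A+z}(E)+2\delta_0\;.
\]
For $j=J-1$ we have $m_j\le n2^{-J}\le\tau_j$, so $\hP_A\le\frac{14}5U\le e^\kappa\hP_{A+z}$. For $j\ge J$ both distributions equal $U$. So the test passes.

\bigskip\noindent{\bf Error.}
Generate the pool of the first round, and a sample $Y\sim\hP_\emptyset$, whether or not they are used. The output $W_n^M(D)$ equals $Y$ unless the round returns $\bot$, or \eqref{eq:good} fails, or the pool has more than $n$ runs. Each event has probability at most $S/n$, the last by Chebyshev's inequality.

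Condition on $B$, on $\ell<J$, and on the size $n'$ of the pool. Then $Y$ is a mixture of $P^\sigma_B$ and $U$, with weight $S\tau_\ell/(n'+S\tau_\ell)$ on $U$. Since $\E[1/(n'+1)]\le1/m_\ell$, the mean of this weight is at most $S\tau_\ell/m_\ell$. For $\ell\ge J$ the same bound holds because it exceeds one. Finally $\E\,P^\sigma_{D_\rho}=P^\gamma_D$ and $K(1-\sigma)=2$. The error is therefore at most
\[
 \frac{3S}n+\sum_{\ell\ge0}\pi_\ell\frac{S\tau_\ell}{m_\ell}\;\le\;\frac{3S}n+\frac{2S\tau_0}n\sum_{\ell\ge0}(\ell+1)2^{-\ell}\;\le\;\frac{870\,S\ln(4Nn)}n\;.
\]

\subsection{Proof of Theorem~\ref{thm:lb}}

Let $W$ be an $(\eps,\delta)$-private wrapper whose error with $n$ runs is at most $\alpha$, where $\alpha>0$. If $|D|\le N$, $M$ is honest below $D$, and $E\subseteq[S]$ has $P^\gamma_D(E)=0$, then
\begin{equation}
 \prob\big(W^M(D)\in E\big)\;\le\;\prob\big(W_n^M(D)\in E\cup\{\bot\}\big)\;\le\;\alpha\;.
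 \label{eq:null}
\end{equation}
We also use the gate $\psi(s)=1/(1+e^{\eps_0(s_0-s)})$, with a threshold $s_0$. Both $\ln\psi$ and $\ln(1-\psi)$ are $\eps_0$-Lipschitz. So a mechanism that samples from a fixed distribution with probability $\psi(|T|)$, and otherwise returns the symbol $1$, is $(\eps_0,0)$-DP.

\subsubsection{Part (a)}

We show that an accurate wrapper must sometimes release a symbol that it has seen only once, and that a dishonest mechanism can exploit this.

Let $h=\lfloor S/3\rfloor\ge S/5$ and $p=8\alpha/h$. If $\alpha>1/36$ or $np>1/128$, the bound holds already, so assume the contrary. Let $p'=1/(4n)$ and $h'=\lceil4\alpha n\rceil\le h$. Fix $D$ with $|D|=N$ and take $s_0=\gamma N/2$. The assumption on $N$ gives $\psi(s)\le1/(16n)$ for $s\le\gamma N/4$, and $\psi(s)\ge15/16$ for $s\ge3\gamma N/4$. By Chebyshev's inequality, $\E\,\psi(|D_\gamma|)\ge7/8$.

Assign weights to the symbols $2,\ldots,S$ uniformly at random as follows. One marked symbol $y$ has weight $x\in\{0,p,p'\}$. Of the others, $h-1$ have weight $p$, $h'-1$ have weight $p'$, and the remaining $S-h-h'\ge h$ have weight $0$. The total weight is at most $9\alpha+1/4\le1/2$. On input $T$, the honest mechanism $M_x$ returns each of these symbols with probability $\psi(|T|)$ times its weight, and otherwise returns $1$.

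Let $v_j(x)$ be the probability that $W_n^{M_x}(D)=y$ and exactly $j$ runs returned $y$. Given $M_x$, the marked symbol is uniform among the symbols of weight $x$. Applying the error bound to that class of symbols gives
\begin{equation}
 v_0(0)\le\frac\alpha h=\frac p8\;,\qquad \sum_jv_j(p)\ge\frac{7p}8-\frac\alpha h=\frac{3p}4\;,\qquad \sum_jv_j(p')\le p'+\frac\alpha{h'}\le2p'\;.
 \label{eq:three}
\end{equation}

Now compare the likelihoods of a fixed transcript with at most $n$ runs. Suppose that in each run the weight of $y$ is changed from $p$ to some value in $[0,p']$. The likelihood of a run that returns $1$ is multiplied by at least $1-2p'$, so all such runs together contribute a factor of at least $1-2np'=1/2$. If the new weight is $0$, they contribute at least $1$. Runs that return neither $1$ nor $y$ are unaffected. Hence $v_0(p)\le v_0(0)$ and $v_j(p')\ge\frac12(p'/p)^jv_j(p)$. By \eqref{eq:three},
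\[
 \sum_{j\ge2}v_j(p)\;\le\;2(p/p')^2\cdot2p'\;=\;16np^2\;\le\;p/8\;,\qquad\text{and so}\qquad v_1(p)\;\ge\;p/2\;.
\]
Under $M_p$, the probability that one of the first $n$ runs has $|T|\le\gamma N/4$ and returns $y$ is at most $p/16$. Let $z$ be an independent uniform record of $D$. With probability at least $(p/4)(\gamma/4)$, the following event occurs: the wrapper returns $y$ within $n$ runs, it has seen $y$ exactly once, and the input of that run contains $z$.

Let $M^*$ give $y$ the weight $p'$ when $z\in T$, and the weight $0$ otherwise. Under $M^*$, each transcript in the event above is at least $p'/(2p)$ times as likely as under $M_p$. So $\prob(W^{M^*}(D)=y)\ge\gamma/(128n)$. On the subsets of $D\setminus\{z\}$, the mechanism $M^*$ agrees with $M_0$. By \eqref{eq:null} and symmetry, $\prob(W^{M^*}(D\setminus\{z\})=y)\le\alpha/h$. Privacy holds for each fixed choice of the weights and of $z$, so averaging gives
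\[
 \frac\gamma{128n}\;\le\;\frac{e^\eps\alpha}h+\delta\;.
\]
Since $\delta\le\gamma/(256n)$, we conclude that $\alpha\ge\gamma h/(256e^\eps n)$.

\subsubsection{Part (b)}

Since $\cR_n$ is non-increasing, we may take $n=\lfloor cS/\ln S\rfloor$. Let $k=\lceil2\log_2S\rceil$.

\bigskip\noindent{\bf Constructing two prior distributions.}
Suppose that a polynomial of degree at most $k$ is within $\Delta$ of $1/x$ on $[1,1+16k^2]$. By Markov's inequality for polynomials, its derivative there is at most $(1+\Delta)/8$ in absolute value. Comparing its values at $1$ and $2$ gives $1/2-2\Delta\le(1+\Delta)/8$, so $2\Delta\ge1/3$. By Lemma~\ref{lem:moment}(i), there are $X_0,X_1$ on this interval with equal first $k$ moments and $\E[1/X_0]-\E[1/X_1]\ge1/3$.

For $i\in\{0,1\}$, let $Z_i$ have distribution $x^{-1}\prob(X_i\in dx)/\E[1/X_0]$, with any remaining mass at $0$. Then $Z_0\ge1$ and $\prob(Z_1=0)\ge1/3$. The two variables have equal first $k$ moments, and their mean is at most $3$.

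Under prior $i$, each symbol $y$ independently receives a uniform class in $\{1,2,3\}$. Its weight $V_y$ is $1$, $2$, or an independent copy of $Z_i$, according to the class. Let $\bar V=\E V_y\in[1,2]$. By Chebyshev's inequality, with probability $1-o(1)$ we have $\sum_yV_y=(\bar V+o(1))S$, and each class has $(1/3+o(1))S$ symbols. Let $Q(y)\propto V_y$, with $Q=U$ if all weights vanish.

Let $D=\{z\}$ and $b=\min\{\eps_0,1\}/2$. The mechanism has $P_T=(1-b)Q+bU$ if $z\in T$, and $P_T=Q$ otherwise. Under prior $0$, with probability $1-o(1)$ we have $Q\ge U/3$. The ratio $P_D/P_\emptyset$ then lies in $[1-b,1+2b]\subseteq[e^{-\eps_0},e^{\eps_0}]$, so the mechanism is honest.

\bigskip\noindent{\bf Total variation condition.}
Let $\mu=4n/S$, and draw independent counts $C_y\sim\Poi(\mu V_y)$. For small $c$ we have $\mu(1+16k^2)\le k/(4e)$. By Lemma~\ref{lem:moment}(ii), the distributions of the count vector under the two priors are within total variation $S2^{-k}\le1/S$.

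The counts, listed in random order, form an i.i.d.\ sample from $Q$ of random length. The length is at least $n$ with probability $1-o(1)$, and in that case the sample lets us simulate $W_n^M(D)$. Let $Y$ be the simulated output, or $\bot$ if the sample is too short. Let $u_i$ be the probability under prior $i$ that $Y\in[S]$ and $C_Y=0$. Since $Y$ is a randomized function of the counts, $u_1\ge u_0-1/S$.

\bigskip\noindent{\bf The wrapper must guess.}
Let $a_j$ be the probability under prior $0$ that $Y$ has class $j$. With probability $1-o(1)$, the target $P^\gamma_D=(1-\gamma b)Q+\gamma bU$ gives class $j\in\{1,2\}$ the mass $(1-\gamma b)j/(3\bar V)+\gamma b/3+o(1)$. Hence
\[
 2a_1-a_2\;\ge\;\gamma b/3-3\alpha-o(1)\;.
\]
Given the counts, the posterior odds of class $2$ against class $1$ for the symbol $y$ are $2^{C_y}e^{-\mu}$. So $a_2\ge2e^{-\mu}(a_1-u_0)$. Since $\mu=o(1)$, we get $u_0\ge\gamma b/6-3\alpha/2-o(1)$.

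Under prior $1$, a symbol with $C_y=0$ has $V_y=0$ with posterior probability at least $1/9$. So $W^M(D)$ is a symbol outside the support of $Q$ with probability at least $u_1/9-o(1)$. Every mechanism is honest below $\emptyset$. By \eqref{eq:null} for the empty database and by privacy, the same probability is at most $e^\eps\alpha+\delta$. Thus $(e^\eps+1/6)\alpha+\delta\ge\gamma b/54-o(1)$, which proves the claim.

\subsection{Proof of Theorem~\ref{thm:sub}}

Fix $D$ with $|D|=N$. Let $t=\eps_0^{-1}\ln(8n)$, and use the gate $\psi$ with $s_0=\gamma N-3\sqrt{(1-\gamma)N}-t$. By Chebyshev's inequality, $\E\,\psi(|D_\gamma|)\ge1-1/9-1/8\ge3/4$. Choose $y$ uniformly from $\{2,\ldots,S\}$. The honest mechanism $M$ returns $y$ with probability $\psi(|T|)$, and otherwise returns $1$. So $\prob(W_n^M(D)=y)\ge1/2$.

Let $A$ consist of $a$ independent uniform records of $D$. Let $M^*$ agree with $M$ when $T\cap A\ne\emptyset$, and return $1$ otherwise. Couple the two executions on $D$. They agree until some run of $M$ avoids $A$ and returns $y$. The execution with $M$ is independent of $A$. So, given its input $T$, a run has this property with probability
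\[
 \psi(|T|)\,(1-|T|/N)^a\;\le\;\chi\;\triangleq\;\max\big\{1/(8n),\,(1-\gamma+\zeta)^a\big\}\;,
\]
where the first term covers $|T|\le s_0-t$ and the second covers the other sizes. Hence $\prob(W^{M^*}(D)=y)\ge1/2-n\chi$.

On the subsets of $D\setminus A$, the mechanism $M^*$ always returns $1$, whatever $y$ is. By \eqref{eq:null}, $\prob(W^{M^*}(D\setminus A)=y)\le\alpha/(S-1)$. Applying privacy at most $a$ times gives
\[
 \prob\big(W^{M^*}(D)=y\big)\;\le\;e^{a\eps}\Big(\frac\alpha{S-1}+\frac\delta\eps\Big)\;\le\;\frac14\;.
\]
So $n\chi\ge1/4$. The maximum defining $\chi$ must then be its second term, and the theorem follows.

\subsection{Proof of Theorem~\ref{thm:linear}}

We modify Algorithm~\ref{algo:main}. Let $J=\lceil\log_2n\rceil+2$, $\sigma=e^{-\eps_0}/(220J)$ and $\rho=\gamma/\sigma$. For small $c$ we have $\rho\le1/2$. Define $m_\ell$ and $\tau_0$ as in \eqref{eq:param}, with this $\sigma$. Draw the level from $\{0,\ldots,J\}$ with $\pi_\ell\propto2^{-\ell}$. In the first step of a round, return a uniform symbol in place of $\bot$.

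Let $\tc$ be the measure on $[S]$ with $\tc(y)=c_y(\emptyset)+J\tau_0$. Let $c^x(y)$ count the runs with $Y_i=y$ and $x\in T_i$. At level $\ell$, with $k=2J-\ell$ and $\theta_\ell=2\sigma\delta_0e^{4\ell/J}\le1/(2J)$, the test requires
\begin{equation}
 c^x(E)\;\le\;\tc(E)/k+\theta_\ell|\tc|\qquad\text{for all }x\in B\text{ and }E\subseteq[S]\;.
 \label{eq:fast}
\end{equation}
For each $x$, this is checked by computing $\sum_y[c^x(y)-\tc(y)/k]^+$, which gives the stated time. If the test passes, we return a sample from $\tc/|\tc|$.

\bigskip\noindent{\bf Privacy.}
Suppose that a pool for $(B+z,\ell)$ passes, where $\ell<J$. The thinned pool for $(B,\ell+1)$ has $\tc'=\tc-c^z$. By \eqref{eq:fast} for $x=z$,
\begin{equation}
 \tc(E)\;\le\;\frac k{k-1}\big(\tc'(E)+\theta_\ell|\tc|\big)\;,\qquad (1-2/k)|\tc|\;\le\;|\tc'|\;\le\;|\tc|\;.
 \label{eq:fast2}
\end{equation}
Substituting this into \eqref{eq:fast} for $x\in B$ gives
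\[
 c^x(E)\;\le\;\frac{\tc'(E)}{k-1}+\frac{k^2\,\theta_\ell}{(k-1)(k-2)}|\tc'|\;\le\;\frac{\tc'(E)}{k-1}+\theta_{\ell+1}|\tc'|\;,
\]
where we used $k\ge J+1\ge4$. Thinning only decreases $c^x$, so the thinned pool passes. Also, \eqref{eq:fast2} gives $\tc(E)/|\tc|\le2\tc'(E)/|\tc'|+2\theta_J$.

The last level contributes total mass at most $2^{-J}\le1/n$ to $\nu_{B+z}$. It is therefore dominated by the measure $(S/n)U$, which the first step contributes to both $\nu_{B+z}$ and $\nu_B$. Summing over levels proves \eqref{eq:hered} with $K=2$, $e^\kappa=2$ and $\delta'=2\theta_J$. Lemma~\ref{lem:cond} gives $\eps\le8\rho\lesssim\gamma e^{\eps_0}\ln n$ and $\delta\le8\rho\theta_J\lesssim\gamma\delta_0$.

\bigskip\noindent{\bf Error.}
If $M$ is honest below $B$, then $\E\,c^x(E)\le m_\ell\sigma(e^{\eps_0}P^\sigma_B(E)+\delta_0)$. Apply Lemma~\ref{lem:tail}, with $\xi=1/6$ and $\tau=\tau_0$, to the at most $2NS$ counts $c^x(y)$ and $c_y(\emptyset)$. Except with probability $S/n$, for all $x$ and $E$,
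\[
 c^x(E)\le\tfrac76m_\ell\sigma\big(e^{\eps_0}P^\sigma_B(E)+\delta_0\big)+\tfrac16|E|\tau_0\;,\qquad
 \tc(E)\ge\tfrac56\big(m_\ell P^\sigma_B(E)+|E|J\tau_0\big)\;.
\]
These imply $c^x(E)\le\tc(E)/(2J)+2\sigma\delta_0|\tc|$, so the test passes. All levels have $m_\ell\ge n/4$. As in Section~\ref{sec:proof_main}, the error is at most $3S/n+4SJ\tau_0/n$.

\subsection{Proof of Theorem~\ref{thm:hash}}

The parameters of Algorithm~\ref{algo:hash} are
\begin{equation}
\begin{gathered}
 w=\frac\eps{28},\qquad f=\frac\alpha{4S},\qquad L=\ln\frac2f,\qquad \Lambda=5+2\eps_0+2\ln\frac{1+1/w}{1-\gamma},\qquad x_r=4\Lambda+\frac{8L}r,\\
 q_r=\frac{x_r}w,\qquad b_r=\Big\lceil\frac{2(q_r+1)^2e^{(q_r+2)\eps_0}}{(1-\gamma)^2}\Big\rceil,\qquad
 m=\Big\lceil\frac{12\,(7L+4\Lambda L/w)}{f\min\{w,1\}^2}\Big\rceil\;.
\end{gathered}
\label{eq:hashparam}
\end{equation}

\noindent{\bf Privacy.}
Couple the executions on $D$ and $D+z$ so that the records of $D$ go to the same buckets. Let $i_r$ be the bucket of $z$ at scale $r$. For $I\ni i_r$, both executions sample from the same set of records, so we can couple their runs to be identical. Use primes for one of the two executions. Replacing $A$ by $A\cup\{i_r\}$ shows that $V'_y(a+1)\le V_y(a)$, and the same holds with the executions exchanged. So $|F_y-F'_y|\le8w$, and then $|H_y-H'_y|\le14w$ for all $y$. For every outcome of the coupling, the two output distributions are thus within a factor $e^{28w}=e^\eps$. Averaging proves privacy.

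\bigskip\noindent{\bf Number of runs.}
At scale $r$, there are at most $Q_r=(eb_r)^r$ sets of at most $r$ buckets. We have
\[
 \ln(eb_r)\;\le\;\ln(3e)+2\ln(1+q_r)+(q_r+2)\eps_0+2\eta\;.
\]
We bound this in two ways. First, $\ln(1+q_r)\le\ln x_r+\ln(1+1/w)$ and $2\ln x_r\le x_r/4+2.2$. Also $q_r\eps_0\le x_r/4$, because $w\ge4\eps_0$. These give $\ln(eb_r)\le\Lambda+x_r/2$. Second, $\ln(1+q_r)\le q_r$ gives $\ln(eb_r)\le\Lambda+\Lambda q_r/2$. Together,
\begin{equation}
 \ln Q_r\;\le\;3\Lambda r+4L\min\{1,\Lambda/w\}\;.
 \label{eq:count}
\end{equation}
Let $Z=e^{\Lambda L/w}$. Since $r\le L/w$, we have $Q_r\le Z^7$, and there are at most $Z$ scales. Also $m\lesssim(L/f)Z^3$. So there are $O((L/f)Z^{11})$ runs. A scale $r<a$ contributes $-\infty$ to $V_y(a)$, so each $F_y$ can be computed by enumeration in $O(Z^{C})$ operations. Finally, $e^L=8S/\alpha$ and $\Lambda\lesssim\eps_0+\ln((2+1/\eps)/(1-\gamma))$. This gives the stated bounds.

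\bigskip\noindent{\bf Error.}
Let $M$ be honest below $D$. For $y\in[S]$, let $\phi_y(T)=P_T(y)+f$, which takes values in $[f,2]$. Since $\delta_0\le(e^{\eps_0}-1)f$, the function $\ln\phi_y$ changes by at most $\eps_0$ between neighbors. Let $v_y=\ln(P^\gamma_D(y)+f)\in[\ln f,\ln f+L]$.

For fixed $r$ and $I$, the set of records in the buckets $I$ is distributed as $D_{1/b_r}$. By Lemma~\ref{lem:delete} with $q=q_r$ and $t=wr$, the corresponding value $\ln G$ is within $wr$ of $v_y$, except with probability $2e^{-4\Lambda r-7L}$. Given the buckets, apply Lemma~\ref{lem:tail} with $\tau=mf$ and $\xi=\min\{w,1\}/2$. It shows that $g_{r,I}(y)$ is within $w$ of $\ln G$, except with probability $2e^{-4\Lambda r-7L}$. Likewise, $g(y)$ is within $w$ of $v_y$, except with probability $2e^{-7L}$. By \eqref{eq:count} and a union bound,
\begin{equation}
 |g_{r,I}(y)-v_y|\le2wr\qquad\text{and}\qquad|g(y)-v_y|\le w\qquad\text{for all }r,I,y\;,
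 \label{eq:good2}
\end{equation}
except with probability $S\sum_r4e^{-\Lambda r-3L}+2Se^{-7L}\le\alpha/2$.

Assume \eqref{eq:good2}. Then $V_y(0)\le v_y$, so $F_y\le v_y$. For $a\ge0$, let $r$ be the smallest power of two with $r\ge\max\{a,1\}$, so that $r\le\max\{2a,1\}$. If $r$ is one of the scales, then every set of at most $a$ buckets lies in some $I$, and $V_y(a)\ge v_y-4wr$. If it is not, then $wr>L$, and the same bound follows from $V_y(a)\ge\ln f$. In both cases $V_y(a)+8wa\ge v_y-4w$.

Hence $v_y-4w\le F_y\le v_y$, and so $H_y=g(y)$ for all $y$. The output is then drawn from the distribution $e^{g(y)}/(1+Sf)$. The unconditional mean of this distribution is $(P^\gamma_D+SfU)/(1+Sf)$, which is within total variation $\alpha/4$ of $P^\gamma_D$. Adding the probability that \eqref{eq:good2} fails, the error is at most $\alpha$.

\section{Conclusion}

A privacy claim cannot be verified from black-box samples, but it can be enforced. After subsampling, a number of runs nearly linear in the size of the output alphabet gives a guarantee on all databases, for any $\delta$, and leaves the output distribution of an honest mechanism almost unchanged. Several questions remain open.

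Our bounds on the minimax error differ by a factor $\ln(Nn)$ when $\delta\lesssim1/n$. For larger $\delta$, we have matched only the dependence on $S$, up to logarithms. The polynomial approximation estimator of \cite{LO19} may save a logarithm in that range.

When $\delta_0$ is much larger than $1/S$, our wrappers either take quasi-polynomial time or lose a logarithmic factor in the sampling rate. We do not know whether one of these losses is necessary.

Finally, Theorem~\ref{thm:lb} shows that general wrappers are impractical for very large output spaces, such as the parameters of a neural network. Lemma~\ref{lem:cond} needs only a hereditary test. It would be useful to find such tests for structured families of output distributions, with a cost governed by the dimension of the family.

\end{document}
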